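# Guaranteed Increments of Capital at Voting against an Unknown Group in the Stochastic Environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A society of $n$ participants votes on $s$ proposals whose capital increments are independent and normal. An unknown group of at most $g<n$ participants coordinates its ballots in any way that does not use the current increments of the others. The others, the egoists, vote sincerely. We ask what expected increment can be guaranteed to every egoist by a procedure that sees only the yes/no ballots but may remember them and draw lots. In the neutral environment the best guarantee per step is $\sigma V/\sqrt{2\pi}$, where, up to absolute constant factors,
$$V\asymp\min\left\{\frac sg,\ \frac1g\sqrt{s\ln\Bigl(e+\frac{g^2}{ns}\Bigr)},\ \frac1{\sqrt n}\right\}.$$
Inside the three ranges of this formula, the exact asymptotic constants are $1/2$, $\sqrt{2/3}$, and $\sqrt{2/\pi}$. Thus, in a large society, $s\gg g^2/n$ votes suffice to secure to each egoist asymptotically as much as if there were no group, whereas for $s\ll g^2/n$ no procedure does appreciably better than ignoring the ballots. This dichotomy also holds when the mean increment is of order $\sigma/\sqrt n$.

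## 1. Introduction

Voting in a stochastic environment by egoists and a group was studied by Borzenko et al. [1]. Chebotarev [2] expressed the expected capital increments of both categories under $\alpha$-majority procedures and observed that the group can to some extent "dictate its will." The growth of a small group can harm both the egoists and the society as a whole [3]. Under simple majority in the neutral environment, the group does best with about $1.4\sqrt n$ members [4], a size found earlier by Gelman [5] in terms of voting power. The best threshold for a society of egoists is given in [6].

These works analyze threshold procedures. They leave open whether the egoists' losses are due to the procedure or are unavoidable.

For a fixed society and a number of decisions tending to infinity, an answer comes from mechanism design. Jackson and Sonnenschein [7] showed that linking many decisions lets each participant nearly secure its share of an efficient outcome. Csóka, Liu, Rodivilov, and Teytelboym [8] constructed mechanisms that secure it against collusion of all the others, with a sublinear loss (see also [9]). To our knowledge, it was not known how many decisions are necessary in a large society, or what can be guaranteed with fewer. We answer both questions by matching upper and lower bounds. The lemmas are stated in Sec. 2, and the theorems are derived in Sec. 3.

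The model is as follows. At each step $t=1,\dots,s$, the environment proposes capital increments $d_{t1},\dots,d_{tn}$, all independent with distribution $N(\mu,\sigma^2)$. Participant $j$ casts a ballot $x_{tj}\in\{-1,1\}$. Its actual increment $\widetilde d_{tj}$ is $d_{tj}$ if the proposal is accepted and zero otherwise. An *egoist* votes $x_{tj}=1$ exactly when $d_{tj}>0$. The remaining participants form a *group* $G$, possibly empty, with $|G|\le g$, where $1\le g<n$.

**Admissible principles.** *The group may choose its ballots using the entire past, the current increments of its own members, and private randomization. It may not use the current increments or ballots of the egoists.*

This includes Principle A of [2] (vote as a bloc according to the majority of members), Principle B (vote as a bloc according to the sum of their increments), and the variants A$'$ and A$''$ with other internal thresholds. Several groups of total size at most $g$ are also covered.

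Some restriction on information is needed. Suppose that $\mu=0$, $n=2g$, and each member may vote opposite to a designated egoist. Exchanging the roles of the two halves preserves the distribution of the ballots and reverses the signs of the egoists' expected increments. No positive increment could then be guaranteed.

**Procedures.** *The decision at step $t$ is made from the ballots of steps $1,\dots,t$ and from independent lots, those of step $t$ being drawn after the ballots are cast. The procedure may depend on $n,g,s,\mu,\sigma$, but it observes neither $G$ nor the increments.*

As in [2], $M$ denotes expectation, $F(\cdot)$ and $f(\cdot)$ are the standard normal distribution function and density, and
$$p=F(\mu/\sigma),\qquad q=1-p,\qquad f=f(\mu/\sigma).$$
We write $M(X;E)=M(X\mathbf 1_E)$ and $x_+=\max(x,0)$, and put
$$T=\frac{g^2}{n},\qquad \theta=\frac{\mu\sqrt n}{\sigma},\qquad \nu=\sqrt{\frac2\pi}.$$
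The *sincere distribution* of a ballot is $P_0(1)=p$, $P_0(-1)=q$.

Let $A_{ti}^{\pm}$ be the probability of acceptance at step $t$, given the past and the other current ballots, when egoist $i$ votes $\pm1$. Since $M(d_{ti};d_{ti}>0)=\mu p+\sigma f$ and $M(d_{ti};d_{ti}\le0)=\mu q-\sigma f$,
$$M(\widetilde d_{ti})=\mu\,P\{\text{proposal }t\text{ is accepted}\}+\sigma f\,M(A_{ti}^+-A_{ti}^-). \tag{1}$$
We call $I_i=s^{-1}\sum_tM(A_{ti}^+-A_{ti}^-)$ the *influence* of $i$. The *guaranteed increment* and the *guaranteed influence* are
$$D=\sup\,\inf\ \frac1s\sum_{t=1}^sM(\widetilde d_{ti}),\qquad V=\sup\,\inf\ I_i .$$
The supremum is over procedures. The infimum is over sets $G$ with $|G|\le g$, admissible principles, and egoists $i\notin G$. Accepting all proposals or none guarantees $\mu_+$. Together with (1), this gives
$$\mu_+\le D\le\mu_++\sigma fV,\qquad\text{and}\qquad D=\frac{\sigma V}{\sqrt{2\pi}}\quad\text{if }\mu=0. \tag{2}$$

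The benchmark is a society without a group. The conditional mean $e_j$ of an increment given its sign is $\mu+\sigma f/p$ or $\mu-\sigma f/q$. Taking $G=\varnothing$ and averaging over the participants, we get
$$D\le D^*:=M\Bigl[\Bigl(\frac1n\sum_{j=1}^ne_j\Bigr)_{+}\Bigr]. \tag{3}$$
In a society of egoists, $D^*$ is attained by the optimal majority threshold. For $\mu=0$ it corresponds to Penrose's voting power, asymptotically $\sqrt{2/(\pi n)}$ [10].

An $\alpha$-majority, which accepts a proposal with more than $\alpha n$ votes, can guarantee far less. Let $\mu=0$ and $|G|=g$. By voting always "for" or always "against," the group can put the count of the other egoists' votes at which $i$ is pivotal at distance at least $g/2$ from its mean. Hoeffding's inequality then gives $I_i\le e^{-T/2}$.

## 2. Lemmas of the "hidden group," "voting weights," and "audit"

The first lemma bounds what any procedure can achieve. The group is drawn at random and adds a common random bias to its ballots. Each member's bias is inversely proportional to the posterior odds that it belongs to the group. The proof combines the differentiation along a line used in Owen's formula for the Shapley value [11] with the tracking of posteriors familiar from repeated games [12].

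**Lemma 1.** *Let $0<\varepsilon<1$, $\omega=2\min(p,q)$, and $\delta=\min\{1-\varepsilon,\ 1/(\varepsilon^2g)\}$. Then*
$$V\le\frac{K+\varepsilon^{-3}}{\omega(1-\varepsilon)(1-\delta)\,g} \tag{4}$$
*holds with $K=K_1=(s+1+\ln s)/2$. If $s\le T$, it also holds with*
$$K=K_2=\frac{1+\sqrt{\tfrac23\,s\ln(T/s)}}{1-\varepsilon}+\sqrt{\frac s\varepsilon}.$$

For short series we use a procedure that moves voting weight from the majority to the minority. Related devices are Feige's selection of the lightest bin [13] and the changing weights of perpetual voting [14]. Given $\lambda>0$, put
$$\kappa=\min(\lambda,1),\qquad \eta(u)=\max\{-\kappa,\min(\kappa,\lambda u)\},\qquad \psi(u)=u\,\eta(u),$$
$$c=\int_0^1\psi(u)\,du=\begin{cases}\lambda/3,&\lambda\le1,\\[1mm] \frac12-\frac1{6\lambda^2},&\lambda>1,\end{cases}\qquad k(u)=\frac{(\kappa-\psi(u))_+}{\kappa-c}.$$
Then $\kappa/3\le c\le\kappa/2$. The function $k$ vanishes outside $[-1,1]$ and has integral $2$. It is $4$-Lipschitz, because $|\psi'|\le2\kappa$ almost everywhere.

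**Procedure W** (with parameters $0<a\le b$). *All weights $a_j$ start at $a$. At each step, compute $u=\sum_ja_jx_j$ and accept the proposal with probability $\frac12\int_{-\infty}^uk$. Then replace each $a_j$ by $\min\{b,\ a_j(1-x_j\eta(u))\}$.*

A large margin $u$ deprives the egoists of influence, but the group can produce it only by spending its own weight. The expected weight of an egoist, meanwhile, remains almost constant.

**Lemma 2.** *Let $\mu=0$, $0<\varepsilon\le1/20$, $1/(2s)\le\lambda\le1/\varepsilon$, and $\Lambda:=\varepsilon^4T/(cs)^2\ge1$. Procedure W with $a=cs/g$ and $b=\Lambda a$ gives*
$$V\ge(1-10\varepsilon-\Delta)\,\frac{cs}{g}. \tag{5}$$
*If $\Lambda\ge2^s$, one may take $\Delta=0$. If $\lambda<1$, one may take, for any $0<\gamma\le1$,*
$$\Delta=\left[\frac1\Lambda\exp\frac{(1+\gamma)(1+6\varepsilon)\lambda^2s}{6(1-\lambda^2)}\right]^{\gamma}. \tag{6}$$

For long series we use virtual accounts and exclude those who overdraw them. This idea comes from [8, 9]; statistical detection of colluders is also used in distributed computing [15]. Here the majority rule is smoothed, so that a single account per participant protects all the egoists at once.

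Let $h:\mathbb R\to[0,1]$ be nondecreasing, with $h'\le h_1$ and with $h'$ Lipschitz with constant $h_2$. Put
$$S(x)=\frac1{\sqrt n}\sum_{j=1}^n\bigl(x_j-(p-q)\bigr),\qquad \varphi=\theta h+2fh',\qquad \Gamma=|\theta|h_1+2fh_2 .$$
Let $\Phi_j(x_1,\dots,x_j)$ be the mean of $\varphi(S(x))$ over independent sincere ballots $x_{j+1},\dots,x_n$, and put $\chi_j=\Phi_j-\Phi_{j-1}$. In particular, $\Phi_0$ is the mean of $\varphi(S)$ in a society of egoists.

**Procedure E** (with parameter $R>0$). *All accounts start at zero. At each step, replace the ballots of the excluded participants by independent lots with the sincere distribution, obtaining a vector $x'$. Accept the proposal with probability $h(S(x'))$. Add $\chi_j(x')$ to the account of each participant $j$ not yet excluded. Exclude permanently anyone whose account is below $-2R\Gamma\sqrt{s/n}$.*

**Lemma 3.** *For every $\mu$, Procedure E gives*
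$$\frac{\sqrt n}{\sigma}D\ \ge\ \Phi_0-2\Gamma(R+1)\sqrt{\frac Ts}-2f\Bigl(\frac{h_2}{\sqrt n}+h_1e^{-R^2/2}\Bigr). \tag{7}$$

All three lemmas are proved in the Appendix.

## 3. General expressions for the guaranteed increments of capitals

### 3.1. The Critical Number of Votes

We first let $\mu$ be of order $\sigma/\sqrt n$. This is the scale on which the total effect of a proposal has an appreciable probability of being of either sign.

**Theorem 1.** *Let $n\to\infty$ and $\theta\to\theta_0\in\mathbb R$, with $g$ and $s$ depending on $n$. Then*
$$\frac{\sqrt n}{\sigma}D\ \longrightarrow\ \begin{cases}(\theta_0)_+,&\text{if } s/T\to0,\\[1mm] \theta_0F(\theta_0/\nu)+\nu f(\theta_0/\nu),&\text{if } s/T\to\infty.\end{cases}$$
*In the second case $D\sim D^*$. The second limit is strictly greater than the first.*

*Proof.* We have $p\to1/2$, $\omega\to1$, and $2f\to\nu$. If $s/T\to0$, Lemma 1 with $\varepsilon=1/2$ and $K=K_2$ gives
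$$\sqrt n\,V=O\Bigl(\sqrt{(s/T)\bigl(1+\ln(T/s)\bigr)}\Bigr)\to0 .$$
The first limit now follows from (2).

Let $s/T\to\infty$, and let $Z$ be standard normal. The $e_j$ have mean $\mu$ and variance $\sigma^2f^2/(pq)\sim\sigma^2\nu^2$. By the central limit theorem and the boundedness of second moments,
$$\frac{\sqrt n}{\sigma}D^*\to M\bigl[(\theta_0+\nu Z)_+\bigr]=\theta_0F(\theta_0/\nu)+\nu f(\theta_0/\nu)>(\theta_0)_+ .$$
By (3), this gives the upper bound.

For the lower bound, take $h(u)=F\bigl((u+\theta_0/\nu)/B\bigr)$ in Lemma 3, with $B>0$ fixed. Let $n\to\infty$ and then $R\to\infty$. Since $S$ converges in distribution to $Z$ in a society of egoists,
$$\liminf\frac{\sqrt n}{\sigma}D\ge M\bigl(\theta_0h(Z)+\nu h'(Z)\bigr)=M\bigl((\theta_0+\nu Z)h(Z)\bigr),$$
where we integrated by parts. As $B\to0$, the right-hand side tends to $M[(\theta_0+\nu Z)_+]$. $\square$

The theorem allows $g=n-1$. In a series of $s\gg n$ votes, even a single egoist facing all the other participants can be given asymptotically the full increment $D^*$, although the procedure is not told who that egoist is.

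### 3.2. Increment of the Egoist's Capital in the Neutral Environment

**Theorem 2.** *Let $\mu=0$, so that $D=\sigma V/\sqrt{2\pi}$. There are absolute constants $C_1,C_2>0$ such that, for all $1\le g<n$ and $s\ge1$,*
$$C_1\Psi\le V\le C_2\Psi,\qquad \Psi=\min\left\{\frac sg,\ \frac{\sqrt{s\ln(e+T/s)}}{g},\ \frac1{\sqrt n}\right\}. \tag{8}$$
*Moreover, along any sequence of triples $(n,g,s)$:*

*(a) if $s\to\infty$ and $s\le\ln T$, then $V\sim\dfrac{s}{2g}$;*

*(b) if $s/\ln T\to\infty$ and $T/s\to\infty$, then $V\sim\dfrac1g\sqrt{\dfrac23\,s\ln\dfrac Ts}$;*

*(c) if $n\to\infty$ and $s/T\to\infty$, then $V\sim\sqrt{\dfrac2{\pi n}}$.*

*Proof.* Put $L=\ln(T/s)$.

*Upper bound in (8).* Here $e_j=\pm\sigma\nu$. Thus $D^*\le\sigma\nu/(2\sqrt n)$, and (3) gives $V\le1/\sqrt n$. Lemma 1 with $\varepsilon=1/2$ gives $V=O(s/g)$ and, for $s\le T$, the bound by the second term of $\Psi$. For $s>T$, the second term exceeds the third.

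*Lower bound in (8).* Suppose first that $L\ge L_0$, where $L_0\ge1$ is a large absolute constant. In Lemma 2 take
$$\varepsilon=\tfrac1{40},\qquad \gamma=1,\qquad \lambda=\min\bigl\{\tfrac12,\sqrt{L/s}\bigr\}.$$
Then $\lambda^2s\le L$, so $\Lambda\ge9\varepsilon^4e^L/L$ and $\Delta\le\Lambda^{-1}e^{0.6L}$. Choose $L_0$ so that $\Lambda\ge1$ and $\Delta\le1/4$ whenever $L\ge L_0$. Then (5) gives
$$V\ge\frac{\min\{s/2,\sqrt{sL}\}}{6g}.$$
This suffices, since $\ln(e+T/s)\le2L$.

If $L<L_0$, take $R=2$ and $h(u)=F(u/B)$ with $B\ge1$ in Lemma 3. We may use $h_1=f(0)/B$ and $h_2=f(0)/B^2$. In a society of egoists $M(S^2)=1$, so
$$Mh'(S)\ge h_1\Bigl(1-\frac1{2B^2}\Bigr)\ge\frac{h_1}2 .$$
Since $e^{-2}<1/4$, inequality (7) yields
$$\sqrt n\,V\ge\frac{2f(0)}B\Bigl(\frac14-\frac{6e^{L_0/2}+1}{B}\Bigr).$$
For $B=8(6e^{L_0/2}+1)$, the right-hand side is a positive absolute constant. This proves (8).

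*Upper bounds in (a) and (b).* In both cases $g>T\to\infty$, so $\delta\to0$ in Lemma 1 for fixed $\varepsilon$. In case (a), $K_1\sim s/2\to\infty$. In case (b), $L\to\infty$ and $K_2\sim\sqrt{2sL/3}\,/(1-\varepsilon)\to\infty$. Apply (4) and let $\varepsilon\to0$.

*Lower bound in (a).* Fix $\varepsilon\le1/20$ and take $\lambda=1/\varepsilon$. Eventually $\Lambda\ge4\varepsilon^4e^s/s^2\ge2^s$, and then
$$V\ge(1-10\varepsilon)\Bigl(\frac12-\frac{\varepsilon^2}6\Bigr)\frac sg .$$
Let $\varepsilon\to0$.

*Lower bound in (b).* Fix $\varepsilon\le1/20$, and take $\gamma=\varepsilon$ and $\lambda^2=6(1-9\varepsilon)L/s$. Then $\lambda\to0$ and $\lambda s\to\infty$. Eventually
$$cs=\sqrt{\tfrac23(1-9\varepsilon)sL},\qquad \Lambda\ge\varepsilon^4e^L/L\ge1 .$$
Since $(1+\varepsilon)(1+6\varepsilon)(1-9\varepsilon)\le1-2\varepsilon$, the argument of the exponential in (6) is eventually at most $(1-\varepsilon)L$. Hence $\Delta\le(\varepsilon^{-4}Le^{-\varepsilon L})^{\varepsilon}\to0$. Apply (5) and let $\varepsilon\to0$.

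Finally, (c) is Theorem 1 with $\theta_0=0$. $\square$

The case $s=1$ shows that repeating a one-step procedure guarantees influence only $O(1/g)$. For large $T$, memory helps long before the critical length is reached. In range (a), the guaranteed increment $sD$ over the whole series grows quadratically in $s$.

### 3.3. Increment of the Capital of a Group Member

When the group makes up a fixed fraction of a large society, protecting the egoists also limits the group's advantage.

**Corollary.** *Let $\mu=0$, $n\to\infty$, $s/n\to\infty$, and $|G|=g<n$ with $\liminf g/n>0$. Use any procedure that guarantees each egoist $(1-o(1))D^*$ per step; such procedures exist by Theorem 1. Let $D_G$ be the expected increment averaged over the steps and the group members. Then, for every admissible principle,*
$$D_G\le\bigl(\sqrt{\pi/2}+o(1)\bigr)D^* .$$
*If the group uses the current proposal only through the signs of its members' increments, as under Principles A, A$'$, and A$''$, then $D_G\le(1+o(1))D^*$.*

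*Proof.* The egoists together receive at least $(n-g-o(n))D^*$ per step.

If only signs are used, the whole society receives at most $nD^*$ per step, as in (3). Subtraction gives $gD_G\le(g+o(n))D^*$.

In general, a decision depends on the egoists' current increments only through their signs. Therefore
$$\nu gD_G+(n-g-o(n))D^*\le M\Bigl[\Bigl(\nu\sum_{j\in G}d_{1j}+\sum_{j\notin G}e_j\Bigr)_{+}\Bigr].$$
The $n$ summands on the right are independent and centered, and each has variance $\sigma^2\nu^2$. By the central limit theorem, the right-hand side is $(1+o(1))nD^*$. Hence $\nu gD_G\le(g+o(n))D^*$. $\square$

## 4. Conclusions

In a large society with $\mu=O(\sigma/\sqrt n)$, the number of votes needed to protect every egoist from an unknown group of size $g$ is of order $g^2/n$. In the neutral environment, the best guarantee has been found up to absolute constants for all $n$, $g$, and $s$, and asymptotically exactly in the three ranges of Theorem 2. It is attained by shifting weight to minorities in short series and by auditing ballots in long ones.

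The upper bounds concern the worst admissible behavior of the group, which need not be the behavior most profitable to it. For bounded $s$ outside range (c), and in the transitions where $s$ is comparable with $T$ or is a multiple of $\ln T$ beyond range (a), Theorem 2 gives only the order of the guarantee.

## Appendix

**Proof of Lemma 1.** Fix a procedure that guarantees influence $v>0$; if there is none, there is nothing to prove. Let $y_t=1$ if proposal $t$ is accepted and $y_t=-1$ otherwise. Put
$$\xi(x)=\frac{x-(p-q)}{1+|p-q|},\qquad \xi_{tj}=\xi(x_{tj}).$$
Then $|\xi|\le1$, and under the sincere distribution $M\xi=0$ and $M(x\xi)=\omega$. For an egoist $i$, it follows that $M(\xi_{ti}y_t)=\omega M(A_{ti}^+-A_{ti}^-)$. Consequently, for a group of any size,
$$\omega\sum_{i\notin G}I_i=\frac1s\sum_tM\Bigl(y_t\sum_{i\notin G}\xi_{ti}\Bigr)\ge-\sqrt n. \tag{A.1}$$

*The group and its principle.* Include each participant in $G$ independently with probability $r=(1-\varepsilon)g/n$. Attach to every participant a number $z_j$, initially equal to $z^0=r/(1-r)$.

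At step $t$, the group draws $u_t$ uniformly from $(-U_t,U_t)$. Let $\mathcal H_t$ consist of the numbers $u_1,\dots,u_t$ and all ballots of steps $1,\dots,t$. The amplitude $U_t>0$ and a set of *active* participants will be chosen below as functions of $\mathcal H_{t-1}$, in such a way that $z_j\ge U_t$ for every active $j$.

Given $u_t$ and the past, the members vote independently. An active member $j$ casts $x$ with probability
$$P_0(x)\bigl(1+u_t\xi(x)/z_j\bigr),$$
and an inactive member with probability $P_0(x)$. After the step, $z_j$ is replaced by $z_j+u_t\xi_{tj}$ for every active participant, member or not.

For each $G$ this principle is admissible. It ignores the procedure's lots and decisions. Averaging over the lots, we may therefore regard $y_t$ as a function of the ballots with values in $[-1,1]$.

The likelihood of $\mathcal H_t$ factors over the participants. At a step where $j$ is active, the likelihood ratio of "member" to "egoist" is $1+u_t\xi_{tj}/z_j$, which is the ratio of the new value of $z_j$ to the old one. At other steps it is $1$. By Bayes' formula, the events $\{j\in G\}$ are conditionally independent given $\mathcal H_t$, with odds equal to the current values $z_j$. Thus $w_j=1/(1+z_j)$ is the posterior probability that $j$ is an egoist.

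*One step.* Condition on $\mathcal H_{t-1}$ and $u_t=u$. The pairs (membership, ballot) are independent across participants, and
$$P\{i\notin G,\ x_{ti}=x\}=w_iP_0(x).$$
Since $(1-w_j)/z_j=w_j$, the ballot of an active $j$ has distribution $P_0(x)(1+uw_j\xi(x))$. The conditional mean of $y_t$ is therefore
$$Y(u)=\sum_{x\in\{-1,1\}^n}y_t(x)\prod_{j=1}^nP_0(x_j)\prod_{j\text{ active}}\bigl(1+uw_j\xi(x_j)\bigr).$$
Differentiating the last product gives
$$\sum_{i\text{ active}}M\bigl(\mathbf 1_{\{i\notin G\}}\xi_{ti}y_t\mid\mathcal H_{t-1},u_t=u\bigr)=Y'(u).$$
Because $|Y|\le1$ on $(-U_t,U_t)$, the mean of $Y'$ over this interval is at most $1/U_t$.

The corresponding sum over inactive $i$ is the conditional mean of $y_t\sum_{i\text{ inactive}}w_i\xi_{ti}$. These $\xi_{ti}$ are independent and centered, so this mean is at most $(\sum_{i\text{ inactive}}w_i^2)^{1/2}$. Averaging also over $G$, we obtain
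$$\omega\,M\sum_{i\notin G}I_i\ \le\ Q:=\frac1s\sum_{t=1}^sM\Bigl[\frac1{U_t}+\Bigl(\sum_{i\text{ inactive at }t}w_i^2\Bigr)^{1/2}\Bigr]. \tag{A.2}$$

*Size of the group.* By the inequalities of Markov and Chebyshev, $P\{|G|>g\}\le\delta$. Also, $M(n-|G|\mid |G|\le g)\ge n(1-r)$. Use the guarantee $v$ when $|G|\le g$, and (A.1) otherwise. Then (A.2) gives
$$\omega v\,n(1-r)(1-\delta)\le Q+\delta\sqrt n .$$
We have $n(1-r)z^0=(1-\varepsilon)g$. Since $1-r\ge\varepsilon$, we also have $\delta\sqrt n/(n(1-r))\le\varepsilon^{-3}/g$. So (4) follows once the amplitudes and active sets are chosen with $z^0Q\le K$.

*The bound $K_1$.* Keep everyone active. Put $m_t=z^0-|u_1|-\dots-|u_t|$, which is a lower bound for all $z_j$ after step $t$. At step $t$, with $l=s-t+1$ steps remaining, take $U_t=2m_{t-1}/(l+1)\le m_{t-1}$.

For $l\ge2$, the ratio $|u_t|/m_{t-1}$ is uniform on $(0,2/(l+1))$. By convexity of $x\mapsto1/(1-x)$,
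$$M\Bigl(\frac{m_{t-1}}{m_t}\Bigm|\mathcal H_{t-1}\Bigr)\le\frac12\Bigl(1+\frac{l+1}{l-1}\Bigr)=\frac l{l-1}.$$
Multiplying these bounds over the preceding steps gives $M(z^0/m_{t-1})\le s/l$. Hence
$$z^0Q\le\sum_{l=1}^s\frac{l+1}{2l}\le K_1 .$$

*The bound $K_2$.* Put $H=\sqrt{\frac23s\ln(T/s)}$, and use the constant amplitude $U=(1-\varepsilon)z^0/(H+1)$. A participant becomes permanently inactive as soon as
$$z_j<\varepsilon z^0+U=z^0-HU .$$
Then $z_j\ge\varepsilon z^0$ always, and so $w_j\le(1-r)/\varepsilon$.

Given $i\notin G$, the variables $u_t\xi_{ti}$ are independent and symmetric, and for every real $\vartheta$,
$$M\exp(\vartheta u_t\xi_{ti})\le\exp(\vartheta^2U^2/6).$$
By the exponential maximal inequality, their partial sums fall below $-HU$ within $s$ steps with probability at most $\exp(-3H^2/(2s))=s/T$. Thus, at every step,
$$M\sum_{i\text{ inactive}}w_i=\sum_iP\{i\notin G,\ i\text{ is inactive}\}\le n(1-r)\frac sT .$$
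By Jensen's inequality and $r^2n\le T$,
$$z^0Q\le\frac{H+1}{1-\varepsilon}+z^0(1-r)\sqrt{\frac{ns}{\varepsilon T}}\le\frac{H+1}{1-\varepsilon}+\sqrt{\frac s\varepsilon}=K_2 .\qquad\square$$

**Proof of Lemma 2.** The choice of parameters gives $nab=\varepsilon^4$, $b\le\varepsilon^4/(cs)$, and $cs\ge1/6$. Hence
$$b\le6\varepsilon^4\le\varepsilon,\qquad \lambda bs\le3\varepsilon^4\lambda/\kappa\le\varepsilon. \tag{A.3}$$

Fix $G$, its principle, and an egoist $i$. Let $a_j(t)$ be the weight of $j$ after step $t$. Write the margin at step $t$ as
$$u_t=u_t^G+v_t+a_i(t-1)x_{ti},$$
where $u_t^G$ comes from the group and $v_t$ from the other egoists. Let $\mathcal F_t$ be the entire history through step $t$. Let $\mathcal F_t^-$ consist of $\mathcal F_{t-1}$ and the step-$t$ ballots of everyone except $i$. Given $\mathcal F_t^-$, the ballot $x_{ti}$ is a fair sign.

*The group's budget.* All weights lie in $[0,b]$. At step $t$ their sum decreases by at least $\psi(u_t)\ge0$. Consequently $\sum_ja_j(t)^2\le nab=\varepsilon^4$, and
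$$M(|v_t|\mid\mathcal F_{t-1})\le\varepsilon^2. \tag{A.4}$$

The group's total weight starts at no more than $ga=cs$ and stays nonnegative. Its change at step $t$ is at most $-\eta(u_t)u_t^G$. Therefore $\sum_t\eta(u_t)u_t^G\le cs$. On the event $\Omega=\{\sum_t|v_t|\le\varepsilon s\}$, it follows that
$$\sum_t\psi(u_t)\le cs+\kappa(\varepsilon+b)s\le(c+2\varepsilon\kappa)s .$$
Using the definition of $k$ and the inequality $\eta^2\le\lambda\psi$, we obtain on $\Omega$
$$\sum_tk(u_t)\ge(1-4\varepsilon)s,\qquad\text{and, if }\lambda<1,\qquad\sum_t\eta(u_t)^2\le\frac{(1+6\varepsilon)\lambda^2s}3. \tag{A.5}$$

*The egoist's weight.* Given $\mathcal F_t^-$, the two possible values of $u_t$ are the endpoints of an interval $J_t$ of length $2a_i(t-1)$. Let $\bar k_t$ be the mean of $k$ on $J_t$, or its value there if $J_t$ is a point. Let $\bar\eta_t$ be the value of $\eta$ at the point of $J_t$ nearest to zero. Both are $\mathcal F_t^-$-measurable, and
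$$A_{ti}^+-A_{ti}^-=a_i(t-1)\,\bar k_t,\qquad \bar k_t\ge k(u_t)-4b,\qquad |\bar\eta_t|\le|\eta(u_t)|. \tag{A.6}$$
Put $\rho_t=1-x_{ti}\eta(u_t)$. Since $\eta$ is nondecreasing and $\lambda$-Lipschitz,
$$0\le\rho_t\le1-x_{ti}\bar\eta_t,\qquad 1-\lambda b\le M(\rho_t\mid\mathcal F_t^-)\le1. \tag{A.7}$$

Let $\tau$ be the first $t$ with $\rho_1\cdots\rho_t>\Lambda$, with $\tau=\infty$ if there is none. Put $X_0=1$ and $X_t=\rho_1\cdots\rho_{\min(t,\tau)}$. For $t<\tau$ the cap has not affected $i$, so $a_i(t)=aX_t$. By (A.3) and (A.7), $X$ is a nonnegative supermartingale, and
$$M(X_s\mid\mathcal F_t^-)\le X_{t-1},\qquad MX_s\ge(1-\lambda b)^s\ge1-\varepsilon. \tag{A.8}$$
Since $\bar k_t\ge0$, formulas (A.5), (A.6), and (A.8) give
$$\begin{aligned}sI_i&\ge a\sum_tM(X_{t-1}\bar k_t;\ \tau\ge t)\ge a\sum_tM(X_s\bar k_t;\ \tau\ge t)\\ &\ge as(1-8\varepsilon)\,M\bigl(X_s;\ \Omega\cap\{\tau>s\}\bigr).\end{aligned} \tag{A.9}$$

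*The two exceptional events.* By (A.4) and (A.8),
$$M(X_s;\Omega^c)\le\frac1{\varepsilon s}\sum_tM(X_s|v_t|)\le\frac1{\varepsilon s}\sum_tM(X_{t-1}|v_t|)\le\varepsilon .$$

It remains to show that $M(X_s;\Omega\cap\{\tau\le s\})\le\Delta$. If $\Lambda\ge2^s$, this event is empty, because $\rho_t\le2$.

Let $\lambda<1$, and put $\beta=\gamma(1+\gamma)/(2(1-\lambda^2))$. For $l\ge2$, the absolute values of the binomial coefficients $\binom{1+\gamma}{l}$ do not increase with $l$. Since $|\bar\eta_t|\le\lambda$, formula (A.7) gives
$$M(\rho_t^{1+\gamma}\mid\mathcal F_t^-)\le\sum_{l\ge0}\binom{1+\gamma}{2l}\bar\eta_t^{\,2l}\le1+\beta\bar\eta_t^{\,2}.$$
Thus $X_t^{1+\gamma}\exp(-\beta\sum_{l\le t}\bar\eta_l^{\,2})$ is a supermartingale starting at $1$. On $\{\tau\le s\}$ we have $X_s\le\Lambda^{-\gamma}X_s^{1+\gamma}$. By (A.5) and (A.6),
$$M\bigl(X_s;\Omega\cap\{\tau\le s\}\bigr)\le\Lambda^{-\gamma}\exp\frac{\beta(1+6\varepsilon)\lambda^2s}3=\Delta .$$

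Combining these two estimates with (A.8) and (A.9), we obtain
$$I_i\ge a(1-8\varepsilon)(1-2\varepsilon-\Delta)\ge a(1-10\varepsilon-\Delta).\qquad\square$$

**Proof of Lemma 3.** Put $\zeta=2\Gamma/\sqrt n$ and $S_t=S(x'_t)$. The function $\varphi$ is $\Gamma$-Lipschitz, and changing one ballot changes $S$ by $2/\sqrt n$. Hence $|\chi_j|\le\zeta$. By construction,
$$\varphi(S_t)=\Phi_0+\sum_{j=1}^n\chi_j(x'_t). \tag{A.10}$$

Suppose that $j$ is an egoist or has already been excluded. Given the past and the other entries of $x'_t$, the entry $x'_{tj}$ has the sincere distribution. So $\chi_j(x'_t)$ has conditional mean zero.

For a group member, the terms $\chi_j(x'_t)$ up to its exclusion, or up to step $s$ if it is never excluded, sum to its final account. This account is at least $-\zeta(R\sqrt s+1)$. Summing (A.10) over $t$ therefore gives
$$\frac1s\sum_tM\varphi(S_t)\ge\Phi_0-\frac{g\zeta(R\sqrt s+1)}s\ge\Phi_0-2\Gamma(R+1)\sqrt{\frac Ts}. \tag{A.11}$$

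The account of an egoist $i$, frozen at exclusion, is a martingale with increments bounded by $\zeta$. By Azuma's inequality, $i$ is excluded during the series with probability at most $e^{-R^2/2}$.

Before exclusion, fix the other entries of $x'_t$. The two ballots of $i$ give values of $S$ at distance $2/\sqrt n$, one of which is $S_t$. The corresponding acceptance probabilities differ by at least
$$\frac2{\sqrt n}\Bigl(h'(S_t)-\frac{h_2}{\sqrt n}\Bigr).$$
After exclusion they are equal. Since the probability of acceptance is $Mh(S_t)$, formula (1) yields
$$\frac{\sqrt n}{\sigma}M(\widetilde d_{ti})\ge M\varphi(S_t)-2f\Bigl(\frac{h_2}{\sqrt n}+h_1e^{-R^2/2}\Bigr).$$
Averaging over $t$ and using (A.11) proves (7). $\square$
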